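# Latency Races in Common-Value Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder who is known to move last in a first-price auction for a volatile asset earns the value of an exchange option. We ask what the seller loses when latencies are random, private, or purchased. Our main theorem bounds the bidders' total profit by their forecast errors. It holds in every equilibrium, for any $n\ge2$ bidders, any information structure, and any nonnegative common value with finite variance.

We then study the Black-Scholes model and its fine discretizations, over short horizons and with no reserve price. Suppose bidders secretly buy latency $\ell$ at a cost growing like $1/\ell$, and speed is cheap enough that the race runs well ahead of the public price feed. In every equilibrium, the seller's loss and the total spending on speed are both of order $(\kappa\sigma^2)^{1/3}$, where $\sigma$ is volatility and $\kappa$ is the second-lowest cost coefficient. The constants do not depend on $n$. By contrast, private independent latencies uniform on $[0,T]$ give a loss of order $\sigma\sqrt{T/n}$. Equilibria exist in the discretized games; we do not prove existence in the continuous ones.

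## 1 Introduction

In an auction for a volatile asset, a bidder with fresher prices profits at the seller's expense. Moallemi, Pai and Robinson (2025), henceforth MPR, price this advantage exactly. Suppose Bob bids a time $T$ after Alice, both know this, and there is no reserve. Then the seller loses the value of an exchange option, about $\sigma\sqrt{T/\pi}$ per dollar sold. MPR differentiate this value to measure the pressure on bidders to become faster, and warn that the pressure can centralize a blockchain.

Where does that pressure lead? Once bidders respond to it in private, nobody knows who is last, and there may be no recent price that everyone is known to have seen. A bidder's type becomes a latency together with a price path, so the usual methods for solving auctions do not apply. It is not even clear that small latencies imply a small loss. A bidder who suspects that her rival is slow will shade her bid, and a rival who suspects this suspicion will shade too.

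We bound all equilibria without solving for any of them. There are three contributions.

1. **A revenue guarantee (Theorem 1).** Take any rules by which the bidders could forecast the value. If the two highest forecasts are close to the value and total overshooting is small, then every equilibrium leaves the bidders little profit. The bound is linear in the errors and has absolute constants. Beyond risk neutrality and a common prior, it assumes only a nonnegative common value with finite variance.

2. **Random latencies (Theorems 3 and 4).** A lag of length $T$ that occurs with probability $\rho$ costs $O(\sigma\sqrt{\rho T})$, and this order is attained. For small $\rho$, this is about $1/\sqrt\rho$ times the cost of the same lag when it is publicly announced. With $n$ private, independent latencies uniform on $[0,T]$, the loss is of order $\sigma\sqrt{T/n}$.

3. **The timing game (Theorem 5).** Let bidders secretly buy latency $\ell$ at costs growing like $\ell^{-\alpha}$. We determine the loss and the spending on speed up to constants, and show that the winner almost always comes from a group whose expected size is bounded independently of $n$. This covers every $n\ge2$ when $\alpha>1/2$, and every $\alpha>0$ when enough bidders share the runner-up's cost. We assume speed is cheap enough for the race to run well ahead of the public feed.

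Items 2 and 3 concern auctions with no reserve, in the short-horizon price models of Section 2.1, with sufficiently fine grids for times and bids.

### 1.1 Applications

The results bear on three choices in the design of on-chain auctions.

**Hiding the last mover.** A protocol can try to leave the order of bids uncertain. If lags are at most $T$, the loss remains $O(\sigma\sqrt T)$ whatever bidders believe about one another. However, making lags a hundred times rarer may make them only ten times cheaper.

**Adding bidders.** Entry reduces the loss when latencies are independent uniform draws. When latency is purchased, adding bidders with the runner-up's technology changes the loss by at most a constant factor.

**Access to speed.** The order of the loss is set by the second-cheapest bidder's cost of speed. Improving only the leader's technology does not change it.

### 1.2 Literature Review

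Engelbrecht-Wiggans, Milgrom and Weber (1983) solve the auction with one informed bidder, and MPR add a reserve price and the option interpretation. Moallemi, Pai, Robinson and Schlegel (2026) let proposers choose locations relative to several price sources, with all delays public. Budish, Cramton and Shim (2015) and Mamageishvili et al. (2023) study races in which speed buys priority. In our race it buys information.

The closest work to Theorem 1 is Bergemann, Brooks and Morris (2017). They find the lowest first-price revenue over all information structures for a given prior, using "uniform upward deviations" to a fixed bid. Their guarantee depends on the prior alone, so in a latency model it is governed by the age of the last commonly known price. We borrow their deviations and anchor them to each bidder's private forecast. Bergemann, Brooks and Morris (2021) discovered that a small probability of monopoly can have a square-root effect on Bertrand profits. Theorem 3(b) carries their effect over to latency.

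For commonly known values, Feldman, Lucier and Nisan (2016) show that correlated equilibria yield competitive revenue. Baye and Morgan (2004), Ipsen and Skoulakis (2026), and the preprints arXiv:2612.11418 and arXiv:2612.32572 study approximate equilibria with known values. Brooks and Du (2021) find informationally robust optimal auctions. Our Theorem 2 is a short calculation with their information structure.

Wilson (1977), Milgrom (1979) and Hong and Shum (2004) study convergence of price to value with conditionally independent signals. Grossman and Stiglitz (1980), Jackson (2003) and Atakan and Ekmekci (2023) show how costly information limits price accuracy. The lower bound in Theorem 5 follows that logic. Its upper bound uses the good-$\lambda$ method of Burkholder and Gundy (1970).

## 2 Model

The auction is as follows.

1. One good has common value $v\ge0$, with $\mathbb E v^2<\infty$.
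2. There are $n\ge2$ risk-neutral bidders with a common prior. Bidder $i$ has an arbitrary information $\sigma$-field $\mathcal I_i$, which includes any private randomization.
3. Bidder $i$ submits a sealed, $\mathcal I_i$-measurable bid $b_i\ge0$. Bids are multiples of a tick $h\ge0$, where $h=0$ allows all nonnegative reals.
4. The highest bidder wins and pays her bid, provided it is at least the limit price $L\ge0$. Ties are split equally.

Equilibrium means Bayesian Nash equilibrium. Let $w_i$ be bidder $i$'s share of the good, and write
$$P=\max(L,b_1,\dots,b_n),\qquad M=v-P,\qquad \Pi=\sum_i\mathbb E[w_iM].$$
Thus $\Pi$ is the bidders' total profit, and $\Pi\le\mathbb EM^+$. Each bidder's equilibrium profit is nonnegative, since she can bid zero. When $L=0$ the good always sells, so $\Pi$ is the seller's loss and
$$\Pi=\mathbb Ev-\mathbb EP\ge0,\qquad \mathbb E|M|\le2\,\mathbb EM^+.\tag{1}$$

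We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbb I_A]$. For $X\ge0$ we use the Lorentz norm
$$\|X\|_{2,1}=\int_0^\infty\sqrt{\Pr(X>y)}\,dy.$$
It satisfies
$$\|X\|_2\le\|X\|_{2,1}\le3\|X\|_3.\tag{2}$$
For the first inequality, let $I(y)$ be the integral up to $y$. Then $yI'(y)\le I(y)$, so $\mathbb EX^2=\int2y(I')^2\le\int2II'$. The second follows from Markov's inequality.

### 2.1 Application to On-Chain Auctions

A user sells one token, whose market price $p_t$ starts at $p_0=1$. Bidding closes at time $D$, and $v=p_D$. We assume a short horizon, $\sigma^2D\le1/2$, and treat two price models together:

- **Black-Scholes** ($\delta=0$): $dp_t=\sigma p_t\,dB_t$.
- **Binomial** (time step $\delta>0$): $p_{t+\delta}=p_t(1\pm\sigma\sqrt\delta)$, with independent fair signs. Here $D$ and all observation times are multiples of $\delta$.

We write $\lfloor\ell\rfloor$ for $\ell$ rounded down to the time grid, with $\lfloor\ell\rfloor=\ell$ if $\delta=0$.

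A *timing structure* is a random element $\xi$, independent of the price process, that gives each bidder a time $t_i\in[0,D]$ and a private signal. Bidder $i$ sees $t_i$, her signal, and the price path up to $t_i$. Signals include private randomization and may carry any information about other bidders' times or signals.

When $\delta,h>0$, the games in Theorems 3(b), 4 and 5 have equilibria. Bids above the largest possible value are never better than bidding zero. After discarding these bids and independent private noise, each game is finite, and Nash's theorem applies. None of our constants depends on $\delta$ or $h$.

## 3 Results

### 3.1 A Revenue Guarantee for Every Equilibrium

A *forecast* for bidder $i$ is any real $\mathcal I_i$-measurable variable $e_i$. The analyst chooses it, and it need not be a posterior mean. Let $e_{(1)}\ge e_{(2)}$ be the two highest forecasts, and set
$$W=|v-e_{(1)}|+(v-e_{(2)})^+,\qquad V=\sum_{i=1}^n\mathbb E\big[((e_i-v)^+)^2\big].$$
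Here $W$ measures the error of the top two forecasts, whoever holds them, and $V$ measures total overshooting.

**Theorem 1.** *For any forecasts, let*
$$\Lambda=4\|W\|_{2,1}+\sqrt{2V}+8h.$$
*In every equilibrium, and for every event $A$,*
$$\mathbb E[(v-P)^+;A]\le\Lambda\sqrt{\Pr(A)}.$$
*In particular, $\Pi\le\Lambda$, and $\Pr(v-P>y)\le(\Lambda/y)^2$ for all $y>0$.*

A forecast remains available when its owner learns more. The guarantee therefore survives any additional information, including the entry of a bidder who knows $v$.

For example, suppose $v\le1$, $h=0$, and the bidders have conditionally independent signals uniform on $[0,v]$. Use the signals as forecasts. Then $V=0$, $W\le2(v-e_{(2)})$, and $\mathbb E(v-e_{(2)})^3\le24/n^3$. By (2), $\Pi\le70/n$ in every equilibrium, whatever else the bidders know.

#### Proof of Theorem 1

When the price is far below the value, either of two well-informed bidders could take the whole good by bidding more. Only one of them can already be winning it. The first lemma records this comparison.

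**Lemma 1.** *Fix a realization and a nonempty set $J$ of bidders. For $i\in J$, let $d_i$ be a multiple of the tick, possibly negative, and let $x_i=v-d_i$. Let $g_i$ be bidder $i$'s gain from unilaterally replacing $b_i$ by $\max(b_i,d_i)$. Then*
$$\sum_{i\in J}g_i\ \ge\ \sum_{i\in J}x_i^+\,\mathbb I_{\{x_i<M\}}-M^+\,\mathbb I_{\{\min_Jx_i<M\}}-\sum_{i\in J}x_i^-.$$

*Proof.* If $x_i<M$, then $d_i>P$, so she wins alone and $g_i=x_i-w_iM$. If $x_i>M$, the outcome is unchanged. If $x_i=M$, either her bid is unchanged or she goes from no share to some share of $x_i$, so $g_i\ge-x_i^-$. In every case,
$$g_i\ge x_i^+\mathbb I_{\{x_i<M\}}-x_i^--w_iM^+\mathbb I_{\{x_i<M\}}.$$
Sum over $J$ and use $\sum_iw_i\le1$. ∎

Assume $\Lambda<\infty$, since otherwise there is nothing to prove. Put
$$m=M^+,\qquad Q=\sup_{a>0}\,a\,\mathbb E(m-a)^+.$$
Since $m\le v$, we have $Q\le\mathbb Ev^2/4<\infty$. For any event $A$ and any $a>0$, we have $\mathbb E[m;A]\le a\Pr(A)+Q/a$. Optimizing over $a$ gives
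$$\mathbb E[m;A]\le2\sqrt{Q\Pr(A)}.\tag{3}$$
Apply (3) to the events $\{W>y\}$ and integrate over $y$. Together with $\mathbb Em\le2\sqrt Q$, this gives
$$\mathbb E[m(W+2h)]\le2N\sqrt Q,\qquad N:=\|W\|_{2,1}+2h.\tag{4}$$
Equilibrium supplies an inequality in the other direction.

**Lemma 2.** *In every equilibrium, $Q\le\mathbb E[m(W+2h)]+V/2$.*

*Proof.* Let $z_i=v-e_i$. For $y>0$, let $d_i(y)$ be $e_i-y$ rounded down to a multiple of the tick. Then $x_i(y)=v-d_i(y)$ lies in $[y+z_i,\,y+z_i+h]$. No deviation is profitable, so Lemma 1 gives
$$\mathbb E\sum_ix_i(y)^+\mathbb I_{\{x_i(y)<M\}}\ \le\ \mathbb E\big[m\,\mathbb I_{\{\min_ix_i(y)<M\}}\big]+\mathbb E\sum_ix_i(y)^-.\tag{5}$$
Fix $a>0$ and integrate over $y>a$. All integrands are nonnegative, so we may do this for each realization separately.

On the left, the substitution $u=y+z_i$ shows that bidder $i$ contributes at least
$$\int u\,\mathbb I_{\{a+z_i^+<u<m-h\}}\,du\ \ge\ \tfrac12(m^2-a^2)^+-m(z_i^++h).$$
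This holds because the range of integration omits a subset of $(a,m)$ of length at most $z_i^++h$, on which $u\le m$. We keep this bound for the two bidders with the highest forecasts and bound the other contributions below by zero.

On the right, $\min_ix_i(y)\ge y-(e_{(1)}-v)^+$. The first term therefore contributes at most
$$m(m-a)^++m(e_{(1)}-v)^+.$$
The second contributes at most $\sum_i\int_0^\infty(y+z_i)^-dy=\frac12\sum_i(z_i^-)^2$, whose expectation is $V/2$.

Since $(v-e_{(1)})^++(v-e_{(2)})^++(e_{(1)}-v)^+=W$, we obtain
$$\mathbb E\big[(m^2-a^2)^+-m(m-a)^+\big]\le\mathbb E[m(W+2h)]+V/2.$$
All terms are finite, by (4) and $\mathbb Ev^2<\infty$. The quadratic terms on the left cancel, leaving exactly $a\,\mathbb E(m-a)^+$. Take the supremum over $a$. ∎

Lemma 2 and (4) give $Q\le2N\sqrt Q+V/2$. Hence $\sqrt Q\le2N+\sqrt{V/2}$, which says that $2\sqrt Q\le\Lambda$. Now (3) proves the theorem. The last two claims follow by taking $A$ to be the whole space and then $\{M>y\}$. ∎

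### 3.2 Sharpness

One might hope to replace the Lorentz norm by a mean error or a standard deviation. This is impossible, even with a different mechanism, if the good must be sold.

**Theorem 2.** *Let $Z$ be any random variable with $0\le Z\le\mu$ for a constant $\mu$. There is a two-bidder information structure, with $|v-\mu|$ distributed as $Z$, that has the following property. In any mechanism that always sells the good and lets each bidder secure a nonnegative payoff, every equilibrium leaves the bidders at least $\|Z\|_{2,1}/6$.*

In the same environment, Theorem 1 with $e_1=e_2=\mu$ and $h=0$ gives $\Pi\le10\|Z\|_{2,1}$. This result and all remaining ones are proved in the appendix.

## 4 Continuous-Time Setting and Comparative Statics

We now use the price models of Section 2.1. In this section, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 4.1 Uncertain Timing Advantages

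**Theorem 3.**

*(a) Take any timing structure, any $n\ge2$ and any $L\ge0$. Let $\Delta=\max_it_i-\min(t_1,t_2)$ be the lag of the slower of bidders 1 and 2 behind the last mover. In every equilibrium,*
$$\Pi\le C\sigma\big\|\sqrt\Delta\big\|_{2,1}+8h.$$
*In particular, if $\Delta\le T$ and $\Pr(\Delta>0)\le\rho$, then $\Pi\le C\sigma\sqrt{\rho T}+8h$.*

*(b) Let $n=2$, $L=0$, $D=T$ and $\rho\in(0,1)$. There is a timing structure, with $\Delta=T$ with probability $\rho$ and $\Delta=0$ otherwise, in which every equilibrium has*
$$\Pi\ \ge\ \sqrt{\rho(2-\rho)}\;\mathbb E(p_T-1)^+-6h\ \ge\ c\,\sigma\sqrt{\rho T}-6h.$$

Consider the Black-Scholes model with $h=0$ and with $\rho$ and $\sigma^2T$ small. If the lag is announced whenever it occurs, MPR's formula gives a loss of about $\rho\,\sigma\sqrt{T/\pi}$. The bound in (b) is about $\sigma\sqrt{\rho T/\pi}$, which is what a permanent lag of $\rho T$ would cost.

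The structure in (b) is simple. A bidder occasionally receives a private alert that her rival may be slow, and most alerts are false.

### 4.2 Many Bidders

**Theorem 4.** *Let $L=0$ and $0<T\le D$. Let $U_1,\dots,U_n$ be independent and uniform on $[0,T]$, with $t_i=D-\lfloor U_i\rfloor$. Bidder $i$'s signal consists of $U_i$ and independent private randomization. Suppose $\delta\le T/n$ and $h\le c\,\sigma\sqrt{T/n}$. Then every equilibrium satisfies*
$$c\,\sigma\sqrt{T/n}\ \le\ \Pi\ \le\ C\sigma\sqrt{T/n}.$$
*The upper bound survives any additional information.*

## 5 Value of Timing Games

We now let bidders choose their speed. Set $L=0$. Each bidder secretly chooses a latency $\ell_i\in(0,D]$ on the time grid, observes the price path up to $D-\ell_i$, and bids. Bidders may randomize independently. Latency $\ell$ costs bidder $i$
$$\kappa_i(\ell^{-\alpha}-D^{-\alpha}),\qquad \alpha>0,\quad 0<\kappa_1\le\kappa_2\le\dots\le\kappa_n.$$
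The public feed, which has latency $D$, is free. As before, $\Pi$ is the seller's loss. Let $\Gamma$ be the expected total spending on speed.

Write $\kappa=\kappa_2$. Define $\ell_*$ as the latency at which price risk equals the runner-up's cost of speed, and let $s$ be their common value:
$$s=\sigma\sqrt{\ell_*}=\kappa\ell_*^{-\alpha}=(\kappa\sigma^{2\alpha})^{1/(1+2\alpha)}.$$

**Theorem 5.** *There are constants $c,C>0$, depending only on $\alpha$, such that the following holds. Suppose more than $1+1/(2\alpha)$ bidders have $\kappa_i\le\kappa$, which is automatic when $\alpha>1/2$. Suppose also that $\delta\le\ell_*\le cD$ and $h\le s$. Then every equilibrium has these properties.*

*(a) The loss and the spending satisfy $\;cs\le\Gamma\le\Pi\le Cs$.*

*(b) For $1\le K\le D/(2\ell_*)$, the expected number of bidders with latency at most $K\ell_*$ is at most $CK^\alpha$.*

*(c) For the same $K$, these bidders win the entire good with probability at least $1-CK^{-1/6}$.*

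For $\alpha=1$, the loss is of order $(\kappa\sigma^2)^{1/3}$. Part (a) says that the race burns at least a constant fraction of what the seller loses. Parts (b) and (c) quantify the centralization that MPR anticipated. However many bidders take part, the winner usually comes from a fast group of bounded expected size.

We do not know whether the condition on the number of bidders is necessary when $\alpha\le1/2$.

## A Appendix: Proofs

### A.1 Proof of Theorem 2

Let $F$ be the distribution function of $\mu\pm Z$, with an independent fair sign. Following Brooks and Du (2021), give the bidders independent unit exponential signals. Their sum $S$ has density $xe^{-x}$ and distribution function $G$. Set $v=f(S)$, where $f=F^{-1}\circ G$.

Let $\Pi_i$ and $q_i$ be bidder $i$'s equilibrium profit and share, so that $q_1+q_2=1$. Consider the following deviation. If her signal is below $\varepsilon$, she secures a nonnegative payoff. Otherwise she acts as though it were lower by $\varepsilon$. By memorylessness,
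$$\Pi_i\ge e^{-\varepsilon}\big(\Pi_i+\mathbb E[q_i(f(S+\varepsilon)-f(S))]\big).$$

Let $x_u=G^{-1}(F(u))$, so that for $x>0$ we have $f(x)>u$ exactly when $x>x_u$. Summing over bidders gives
$$(e^\varepsilon-1)\Pi\ \ge\ \mathbb E[f(S+\varepsilon)-f(S)]\ \ge\ \int_0^\mu\big(G(x_u)-G(x_u-\varepsilon)\big)\,du.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Fatou's lemma gives $\Pi\ge\int_0^\mu x_ue^{-x_u}du$.

For $u<\mu$, we have $F(u)=\frac12\Pr(Z\ge\mu-u)\le\frac12<G(1.7)$, so $x_u\le1.7$. Also $G(x)\le x^2/2$, so $x_u\ge\sqrt{\Pr(Z\ge\mu-u)}$. Hence $\Pi\ge e^{-1.7}\|Z\|_{2,1}\ge\|Z\|_{2,1}/6$. ∎

### A.2 Two Auxiliary Lemmas

The first lemma says that fresh prices are accurate and that no function of stale prices is.

**Lemma 3.** *Let $\xi$ be independent of the price process. Let $\ell\in(0,D]$ lie on the time grid, and let $Y$ be a function of $\xi$ and the path up to $D-\ell$. In both price models:*

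*(a) $\|p_t-p_u\|_q\le C_q\,\sigma\sqrt{t-u}$ for grid times $u\le t\le D$ and all $q\ge1$.*

*(b) $\mathbb E[\,|v-Y|\mid\xi\,]\ge c\,\sigma\sqrt\ell$.*

*(c) If $t,\varepsilon>0$ and $t\varepsilon\le1/2$, then*
$$\Pr(|v-Y|\le\varepsilon)\le\frac3t+\frac{2t\varepsilon+\sigma\sqrt\delta}{\sigma\sqrt\ell}.$$

*Proof.* (a) It suffices to take $q\ge2$. In both models, $\mathbb Ep_w^q\le e^{q^2\sigma^2D/2}$ for $w\le D$. The Burkholder-Davis-Gundy and Minkowski inequalities give $\|p_t-p_u\|_q\le C_q\sigma\sqrt{t-u}\,\sup_w\|p_w\|_q$.

(b) Let $X=v-p_{D-\ell}$. Since $\mathbb Ep_w^2\ge1$, we have $\mathbb EX^2\ge\sigma^2\ell$. Hölder's inequality gives $\|X\|_2^3\le\|X\|_1\|X\|_4^2$, so $\mathbb E|X|\ge c\sigma\sqrt\ell$ by (a). Conditionally on $\xi$, Jensen's inequality gives $\mathbb E|p_{D-\ell}-Y|\le\mathbb E|v-Y|$. Therefore $\mathbb E|X|\le2\,\mathbb E[\,|v-Y|\mid\xi\,]$.

(c) In both models, $\mathbb E[1/v]\le e^{2\sigma^2D}<3$, so $\Pr(v<1/t)\le3/t$. If $v\ge1/t$ and $|v-Y|\le\varepsilon$, then $Y>0$ and $|\log v-\log Y|\le2t\varepsilon$.

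Condition on $\xi$ and the path up to $D-\ell$. In the Black-Scholes model, $\log v$ has density at most $1/(2\sigma\sqrt\ell)$. In the binomial model, its atoms have mass at most $\sqrt{\delta/\ell}$ and are at least $2\sigma\sqrt\delta$ apart. In either case, an interval of length $4t\varepsilon$ has probability at most $(2t\varepsilon+\sigma\sqrt\delta)/(\sigma\sqrt\ell)$. ∎

The second lemma says that an accurate bidder can exploit low rival bids.

**Lemma 4.** *Let $L=0$, $y>0$ and $y\ge4h$. Suppose a bidder with forecast $e$ bids $e-y/2$, rounded down to a tick and truncated at zero. If $B$ is the highest rival bid, her realized profit is at least*
$$\tfrac y4\,\mathbb I_{\{v-B>y\}}-2|v-e|.$$

*Proof.* Her profit is always at least $-|v-e|$. This suffices unless $v-B>y$ and $|v-e|\le y/4$. In that case the rounded bid lies in $[v-y,\,v-y/4]$. It exceeds $B$ and earns at least $y/4$. ∎

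### A.3 Proof of Theorem 3

**(a)** Let $t^*=\max_it_i$. All feasible bids are functions of $\xi$ and the path up to $t^*$. Replacing $v$ by its conditional expectation $p_{t^*}$ therefore changes no expected payoff.

Apply Theorem 1 to this value, with $e_1=p_{t_1}$, $e_2=p_{t_2}$ and all other forecasts zero. Put $Z=|p_{t^*}-p_{t_1}|+|p_{t^*}-p_{t_2}|$. Then $W\le Z$ and $V\le\mathbb EZ^2$, so (2) gives $\Pi\le6\|Z\|_{2,1}+8h$.

For $j\in\mathbb Z$, let $E_j=\{2^{j-1}<\sqrt\Delta\le2^j\}$. We have $Z=0$ when $\Delta=0$. Conditioning on $\xi$ and applying Lemma 3(a),
$$\Pr(Z>y)\le\sum_j\Pr(E_j)\min\{1,(C\sigma2^j/y)^4\}.$$
The square root is subadditive, so integrating gives
$$\|Z\|_{2,1}\le C\sigma\sum_j2^j\sqrt{\Pr(\sqrt\Delta>2^{j-1})}\le4C\sigma\|\sqrt\Delta\|_{2,1}.$$

**(b)** Choose $\theta\in(0,1)$ with $\rho=2\theta^2/(1+\theta^2)$. Each bidder privately learns one of three types and has independent private randomization. Type $S$ (slow) has time $0$. Types $A$ (alerted) and $N$ (normal) have time $T$, so they know $v$; we call them fast. The joint probabilities are $1/(1+\theta^2)$ times the following entries.

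| | $S$ | $A$ | $N$ |
|---|---|---|---|
| $S$ | $0$ | $\theta^2$ | $0$ |
| $A$ | $\theta^2$ | $0$ | $\theta(1-\theta)$ |
| $N$ | $0$ | $\theta(1-\theta)$ | $(1-\theta)^2$ |

Each fast type faces $N$ with probability $1-\theta$. With probability $\theta$, type $A$ faces $S$ and type $N$ faces $A$.

*The slow type bids at most 1.* Almost surely, a fast type does not win at a price above $v$, since she could replace such bids by zero. Hence $S$ wins outright whenever her bid $b$ exceeds $v$, and her profit is always at most $v-b$. Her bid is independent of $v$, and $\mathbb Ev=1$. Bids above 1 therefore lose money and are almost surely not used.

*Every fast type earns a rent.* For almost every price path, almost every bid of a fast type does at least as well, conditionally, as every bid in a fixed countable dense set of admissible bids. Fix such a path and put $g=\theta(v-1)^+-h$. We claim that each fast type earns at least $g-2h$. This is trivial unless $g>2h$, so assume that. Below, "just above" means the next tick, or a limit from above when $h=0$.

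By bidding just above 1, type $A$ earns at least $g$. Her equilibrium bids therefore earn at least $g$, and so are at most $v-g$. Let $\bar b_i$ be the essential supremum of bidder $i$'s type-$A$ bid. Label the bidders so that $\bar b_1\ge\bar b_2$.

Suppose bidder 1 has type $N$ and bids just above $\bar b_1$. She beats a rival of type $A$ for sure. She beats a rival of type $N$ at least as often as any of her own type-$A$ bids would. Her winning probability is thus at least that of those bids. Comparing with type-$A$ bids close to $\bar b_1$ shows that she earns at least $g-h$.

It follows that both fast types of bidder 1 bid at most $v-(g-h)$ in equilibrium. Bidder 2's type $N$ faces only these two types, so she earns at least $g-2h$ by bidding just above that level. This proves the claim.

Each bidder is fast with probability $1/(1+\theta^2)$, and slow types earn at least zero in expectation. Therefore
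$$\Pi\ge\frac{2}{1+\theta^2}\big(\theta\,\mathbb E(v-1)^+-3h\big).$$
Finally, $2\theta/(1+\theta^2)=\sqrt{\rho(2-\rho)}$, and $\mathbb E(v-1)^+=\frac12\mathbb E|v-1|\ge c\sigma\sqrt T$ by Lemma 3(b). ∎

### A.4 Proof of Theorem 4

In this proof, put $s=\sigma\sqrt{T/n}$, $u_i=nU_i/T$ and $\zeta_i=v-p_{t_i}$, and assume $h\le s$. Each $u_i$ is uniform on $[0,n]$. Conditionally on all latencies, Lemma 3(a) gives $\mathbb E|\zeta_i|^q\le C_qs^qu_i^{q/2}$.

**Upper bound.** Use the forecasts $e_i=p_{t_i}-su_i$, which shade more when the price is staler. The overshoot $o_i=(e_i-v)^+$ is at most $|\zeta_i|\,\mathbb I_{\{|\zeta_i|>su_i\}}$. For $r\in\{2,3\}$, the moment bounds with $q=r$ and $q=10$ give
$$\sum_i\mathbb Eo_i^r\le Cs^r\int_0^\infty\min(u^{r/2},u^{r-5})\,du\le Cs^r.$$
Thus $V\le Cs^2$ and $\|\max_io_i\|_3\le Cs$.

Next, $(v-e_{(2)})^+$ is at most the larger value of $|\zeta_i|+su_i$ among the two bidders with the smallest $u_i$. The second-smallest $u_i$ has third moment at most 24, so $\|(v-e_{(2)})^+\|_3\le Cs$. Since $W\le\max_io_i+2(v-e_{(2)})^+$, Theorem 1 and (2) give $\Pi\le\Lambda\le Cs$.

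**Lower bound.** With probability $(1-1/n)^n\ge1/4$, every $U_i$ is at least $T/n$. On this event no bidder sees past $D-\lfloor T/n\rfloor$, and $\lfloor T/n\rfloor\ge T/(2n)$. Lemma 3(b) and (1) give $\mathbb EM^+\ge2c_1s$ for an absolute constant $c_1>0$.

Put $y=c_1s$. By Theorem 1,
$$y\le\mathbb E[M^+;M>y]\le Cs\sqrt{\Pr(M>y)},$$
so $\Pr(M>y)\ge c_2$ for an absolute constant $c_2>0$.

Let $B_i$ be the highest bid among bidder $i$'s rivals. Then $\Pr(v-B_i>y)\ge c_2$, and $(v,B_i)$ is independent of $U_i$. Suppose $h\le y/4$. Let bidder $i$ follow Lemma 4 with $e=p_{t_i}$ when $u_i\le\varepsilon$, and bid zero otherwise. She earns at least
$$\frac\varepsilon n\Big(\frac{c_1c_2}{4}s-Cs\sqrt\varepsilon\Big).$$
Choose a small absolute $\varepsilon$ and sum over bidders to obtain $\Pi\ge cs$. ∎

### A.5 Proof of Theorem 5

Constants now depend only on $\alpha$. Let $\xi$ collect the bidders' private randomizations, which determine their latencies. Each bidder can take the public feed and bid zero, so her expected net payoff is nonnegative. Hence $\Gamma\le\Pi$, and (1) holds.

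**Step 1: the upper bound.** Measure money in units of $s$ during this step. Let $k$ be the smallest integer above $1+1/(2\alpha)$. Then bidders $1,\dots,k$ have $\kappa_i\le\kappa$, and $k/(k-1)<1+2\alpha$. Choose $\gamma\in(0,1)$ and $r$ with
$$\frac k{k-1}<r<1+2\alpha\gamma.$$
The left inequality says that $k/r>1/(r-1)$. We can therefore choose $\eta\in(0,1)$ with
$$\beta:=\frac{k(1-\eta)}{r(1+\eta)^r}-\frac1{(r-1)(1-\eta)^{r-1}}>0.$$

For $y\ge y_0:=2/\eta$, define
$$\lambda=\big\lfloor\min(D,\ell_*y^{2\gamma})\big\rfloor,\qquad\zeta=v-p_{D-\lambda}.$$
Either $\lambda=D$ or $\lambda\ge\ell_*y^{2\gamma}/2$. Latency $\lambda$ thus costs each of the first $k$ bidders at most $2^\alpha y^{-2\alpha\gamma}$. By Lemma 3(a), $\|\zeta\|_q\le C_qy^\gamma$. A bidder aiming at a large margin $y$ can therefore buy enough accuracy cheaply.

Let $d$ be $p_{D-\lambda}-y$ rounded down to a tick, and let $x=v-d$. Each bidder $i\le k$ can switch to latency $\min(\ell_i,\lambda)$, compute her original bid $b_i$, and submit $\max(b_i,d)$. The switch is secret, so the other bids do not change. With $m=M^+$, Lemma 1 and equilibrium give
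$$k\,\mathbb E[x^+;x<M]\le\mathbb E[m;x<M]+k\,\mathbb Ex^-+k2^\alpha y^{-2\alpha\gamma}.\tag{6}$$

Let $H=\{|\zeta|>\eta y/2\}$. Since $h\le1\le\eta y/2$, we have $(1-\eta)y\le x\le(1+\eta)y$ outside $H$. Consequently,
$$\begin{aligned}
\mathbb E[x^+;x<M]&\ge(1-\eta)y\big(\Pr(m>(1+\eta)y)-\Pr(H)\big),\\
\mathbb E[m;x<M]&\le\mathbb E[m;m>(1-\eta)y]+\|m\|_r\Pr(H)^{1-1/r},\\
\mathbb Ex^-&\le\|\zeta\|_2\Pr(H)^{1/2}.
\end{aligned}$$
Markov's inequality gives $\Pr(H)\le C_qy^{-q(1-\gamma)}$ for every $q$. Taking $q$ large enough, (6) yields, for all $y\ge y_0$,
$$k(1-\eta)\,y\Pr(m>(1+\eta)y)\le\mathbb E[m;m>(1-\eta)y]+C(1+\|m\|_r)\,y^{-2\alpha\gamma}.\tag{7}$$

Multiply (7) by $y^{r-2}$ and integrate over $y\ge y_0$. The last term is integrable because $r<1+2\alpha\gamma$. Extending the left integral down to zero adds at most a constant. By Tonelli's theorem,
$$\int_0^\infty y^{r-1}\Pr(m>(1+\eta)y)\,dy=\frac{\mathbb Em^r}{r(1+\eta)^r},$$
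$$\int_0^\infty y^{r-2}\,\mathbb E[m;m>(1-\eta)y]\,dy=\frac{\mathbb Em^r}{(r-1)(1-\eta)^{r-1}}.$$
Both are finite because $m\le v$. Hence $\beta\|m\|_r^r\le C(1+\|m\|_r)$, and $r>1$ forces $\|m\|_r\le C$. Returning to the original units and using (1),
$$\Pi\le\mathbb E|M|\le Cs.\tag{8}$$

**Step 2: few bidders are fast.** Fix $K\in[1,D/(2\ell_*)]$. Call a bidder fast if $\ell_i\le K\ell_*$, and slow otherwise. A fast bidder $i\ge2$ pays at least
$$\kappa\big((K\ell_*)^{-\alpha}-D^{-\alpha}\big)\ge(1-2^{-\alpha})K^{-\alpha}s.\tag{9}$$
Since $\Gamma\le Cs$, the expected number of fast bidders is at most $1+CK^\alpha$. This proves (b).

**Step 3: fast bidders win.** Put $t=K^{1/6}$. We have $Ks^2=\sigma^2K\ell_*\le1/4$, so $t^2s\le1/2$. Also $\lfloor K\ell_*\rfloor\ge K\ell_*/2$ and $\sigma\sqrt\delta\le s$. Let $Y$ be any function of $\xi$ and the slow bidders' bids. Lemma 3(c), with $\ell=\lfloor K\ell_*\rfloor$ and $\varepsilon=ts$, gives
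$$\Pr(|v-Y|\le ts)\le\frac3t+\frac{2t^2+1}{\sqrt{K/2}}\le\frac Ct.\tag{10}$$

Take $Y$ to be the highest slow bid, or zero if there is none. A slow bidder receives a share only if $P=Y$. By (8) and (10),
$$\Pr(P=Y)\le\Pr(|M|>ts)+\Pr(|v-Y|\le ts)\le C/t.$$
This proves (c).

**Step 4: the lower bound.** Let $B=\max_{i\ge2}b_i$. We first show that
$$\Pr(|v-B|>ts)\le C/t.\tag{11}$$
We may assume $t\ge4$. Since $B\le P$, (8) gives $\Pr(B-v>ts)\le C/t$.

For the other tail, let bidder 1 buy latency $\lfloor\ell_*\rfloor$, at cost at most $2^\alpha s$, and follow Lemma 4 with $y=ts$. Her net payoff is then at least $\frac{ts}4\Pr(v-B>ts)-Cs$. Her equilibrium net payoff is at most $\Pi\le Cs$. This proves (11).

Now take $Y$ in (10) to be the highest slow bid among bidders $2,\dots,n$, or zero if there is none. If all these bidders are slow, then $B=Y$. By (10) and (11), this event has probability at most $CK^{-1/6}$.

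Fix $K=K_0$, depending only on $\alpha$, so that this probability is at most $1/2$. The choice is allowed once $\ell_*\le D/(2K_0)$. Then, with probability at least $1/2$, some bidder $i\ge2$ is fast. By (9),
$$\Gamma\ge\tfrac12(1-2^{-\alpha})K_0^{-\alpha}s.$$
Together with $\Gamma\le\Pi$ and (8), this proves (a). ∎
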